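\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=14cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Irr}{\operatorname{Irr}}
\newcommand{\CBN}{\operatorname{Rank}_{\mathrm{CBN}}}
\newcommand{\one}{\mathbf{1}}

\title{Minimum-Norm Deep Equivariant Networks Collapse to a\\ Cheapest Faithful Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
A basic question about weight decay is which hidden representations it selects when a very deep network fits a finite training set. For fully connected ReLU networks of depth $L$, the least squared norm is $L+O(1)$ and almost all layers have approximate rank one. We answer the question for convolutional networks, and for networks equivariant under any finite group. If the inputs have no symmetries, the least squared norm is $\mu L+O(1)$, where $\mu$ is the smallest dimension, weighted by the pooling filter, of a nonzero real representation whose kernel fixes the labels. In particular, the convolutional bottleneck formula conjectured by Wen and Jacot holds for every generic training set. When the labels are not invariant, almost every layer of every nearly optimal network is close to a partial isometry on such a representation. No assumption on Jacobians or tangent kernels is needed. The proof uses a potential function on the Fourier energies of the activations.

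\vspace{2mm}\noindent\textbf{Keywords:} representation cost, weight decay, equivariant networks, multi-rank, faithful representations

\vspace{2mm}\noindent\textbf{AMS Subject Classifications 2020:} 68T07, 20C15, 15A18

\section{Introduction}

The bias that weight decay gives to a wide neural network is described by a minimum-norm interpolation problem. For inputs $X=(x_1,\ldots,x_p)$ and labels $Y=(y_1,\ldots,y_p)$, it reads
\begin{equation}\label{prob}
\begin{split}
R_L(X,Y)=\inf_{\theta}\ &\|\theta\|^2\\
\text{s.t.}\ &f_\theta(x_i)=y_i,\quad i=1,\ldots,p,
\end{split}
\end{equation}
where $f_\theta$ ranges over networks of depth $L$ and arbitrary finite widths. Our aim is to determine the value of \eqref{prob}, and the form of its solutions, for very deep ReLU networks whose layers are convolutions on a finite group $G$. This includes signals ($G=\Z_n$), images ($G=\Z_n^2$) and the group convolutional networks of Cohen and Welling \cite{CW}. The labels are themselves signals, as in autoencoding, denoising and segmentation.

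Linear networks are well understood. In the fully connected case, the cost of a matrix is given by its Schatten-$2/L$ quasi-norm, and the cost per layer tends to its rank; see Dai et al.\ \cite{DKS}. Gunasekar et al.\ \cite{GLSS} obtained the $\ell_{2/L}$ quasi-norm of the Fourier transform for linear convolutional networks, and Lawrence et al.\ \cite{LGDK} extended this to finite groups. For fully connected ReLU networks, Timor et al.\ \cite{TVS} showed that the layers of very deep minimum-norm interpolants are, on average, close to rank one. Jacot \cite{J1} bounded the limiting cost per layer of a function between its Jacobian rank and its bottleneck rank. On a finite set with nonconstant labels this limit is one, since the inputs can be placed on a line. Jacot \cite{J2} later described the layers of networks that attain the Jacobian bound. Recently, Ongie and Parhi \cite{OP} proved that bound for an extended representation cost on Lipschitz functions.

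The closest work is that of Wen and Jacot \cite{WJ}, on ReLU networks with cyclic convolutions and pooling. They introduced the convolutional bottleneck rank $\CBN$, which is the least weighted number of frequencies through which the target factors. They proved that it bounds the limiting cost per layer from above, and conjectured equality. Their lower bounds use the Jacobian of the target. Their description of the weights assumes that the norm matches the Jacobian bound at a constant input, and their description of the activations also assumes a bound on the tangent kernel. They raised the problem of weakening the Jacobian assumption.

Jacobian bounds cannot settle \eqref{prob}. A generic training set has an equivariant interpolant, made of bumps with disjoint supports, whose Jacobian has rank at most one and vanishes near all constant inputs. Yet an equivariant network cannot place the translates of an image on a line. A sharp bound must therefore come from the group. It must also exclude networks that change frequencies from layer to layer, carrying part of the information with small gain and restoring it later. Proposition \ref{symm} shows that such networks can beat every fixed bottleneck when the inputs have symmetries.

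\begin{table}[h]
\small\centering
\caption{Limiting cost per layer of fitting a generic finite training set.}\label{tab}
\medskip
\begin{tabular}{|l|c|l|}\hline
Network & Group & $\lim R_L/L$\\\hline
Linear \cite{DKS} & trivial & least rank of a linear interpolant\\\hline
ReLU \cite{J1,TVS} & trivial & $1$\\\hline
ReLU with pooling \cite{WJ} & $\Z_n$ & at most $\CBN$, equality conjectured\\\hline
ReLU with pooling (this paper) & any finite $G$ & $\mu=\CBN$\\\hline
\end{tabular}
\end{table}

We prove that $R_L=\mu L+O(1)$ whenever the inputs have no symmetries; see Table \ref{tab}. Without pooling and for generic labels, $\mu$ is the least dimension of a faithful real representation of $G$. We also determine the approximate multi-rank of almost all layers of any nearly optimal network, using only the bound on its norm.

Section \ref{sec2} describes the networks and the decomposition of their layers. Section \ref{sec3} contains the main theorems and their proofs. Section \ref{sec4} gives examples and treats regularized training, continuous domains and symmetric inputs. Section \ref{sec5} lists what remains open. The auxiliary lemmas are proved in the appendices.

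\section{Equivariant Singular Value Decomposition}\label{sec2}

We begin with notation. Let $G$ be a finite group with identity $e$. The space $\X_k=\R^{G\times k}$ of signals with $k$ channels carries the orthogonal action $(\tau_gx)(h)=x(g^{-1}h)$. A map is \emph{equivariant} if it commutes with every $\tau_g$. The linear equivariant maps are the multi-channel convolutions with full-size filters. A signal is \emph{constant} if it is fixed by $G$.

Let $\Irr$ be the set of isomorphism classes of irreducible real representations of $G$. We write $d_\rho$ for the real dimension of $\rho$, $\rho_0$ for the trivial representation, and $\Pi_\rho$ for the orthogonal projection onto the isotypic component of type $\rho$. For $G=\Z_n^d$, an element of $\Irr$ is a pair of frequencies $\pm t$, with $d_\rho=1$ if $t=-t$ and $d_\rho=2$ otherwise. For $S\subseteq\Irr$ we put $\ker S=\bigcap_{\rho\in S}\ker\rho$, with $\ker\emptyset=G$.

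The \emph{pooling operator} is an invertible operator $M=\sum_g m(g)\tau_g$, where $m$ is a real class function. For abelian $G$ this is any invertible filter, and $M=I$ means no pooling. The symmetric operator $M^TM$ comes from the centre of the group algebra. It therefore acts on the component of type $\rho$ as a positive scalar, which we denote by $1/\gamma_\rho$. We call
\[
c_\rho=\gamma_\rho d_\rho
\]
the \emph{price} of $\rho$, and set $c(S)=\sum_{\rho\in S}c_\rho$ and $\gamma_{\min}=\min_\rho\gamma_\rho$. The price $c(V)$ of a representation $V$ is the sum of the prices of its irreducible summands, with multiplicity.

\begin{definition}
A network of depth $L$ is given by $\alpha_0=x$,
\[
z_\ell=M(W_\ell\alpha_{\ell-1}+b_\ell),\quad \alpha_\ell=\sigma(z_\ell)\quad(1\le\ell<L),\qquad
f_\theta(x)=W_L\alpha_{L-1}+b_L .
\]
Here $\sigma$ is the ReLU, $W_\ell:\X_{k_{\ell-1}}\to\X_{k_\ell}$ is linear and equivariant, and $b_\ell\in\R^{k_\ell}$ is added at every position. Its squared norm is $\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+\|b_\ell\|^2)$.
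\end{definition}

For $G=\Z_n$ this is the model of \cite[Section 2]{WJ}. We write $A_\ell=MW_\ell$ and $z_L=Mf_\theta(x)$, so that all $L$ layers have the same form.

Let $A$ be linear and equivariant. The eigenspaces of $A^TA$ are invariant. Hence the domain is an orthogonal sum of irreducible subspaces $E_{\rho,j}$ of type $\rho$ on which $A^TA=s_{\rho,j}^2$, with $s_{\rho,1}\ge s_{\rho,2}\ge\cdots\ge0$. This gives
\begin{equation}\label{svd}
A=\sum_{s_{\rho,j}>0}s_{\rho,j}U_{\rho,j},
\end{equation}
where $U_{\rho,j}$ is an equivariant isometry on $E_{\rho,j}$ and vanishes on $E_{\rho,j}^\perp$. The ranges of the $U_{\rho,j}$ are mutually orthogonal.

\begin{definition}
The multi-rank of $A$ is the vector whose $\rho$-th entry is the number of nonzero $s_{\rho,j}$. We call $A$ a partial isometry of type $S$ if its multi-rank is the indicator vector of $S$ and all its nonzero singular values equal $1$.
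\end{definition}

\begin{remark}
For cyclic groups, \eqref{svd} is the real form of the tensor singular value decomposition, and the term multi-rank is taken from Kilmer et al.\ \cite{KBHH}. Sedghi et al.\ \cite{SGL} applied the same block diagonalization to convolutional layers.
\end{remark}

Equivariant linear maps preserve isotypic components. Applying \eqref{svd} to $A_\ell$ therefore yields
\begin{equation}\label{frob}
\|W_\ell\|_F^2=\sum_\rho c_\rho\sum_j s_{\rho,j}(A_\ell)^2\ \ge\ \sum_\rho c_\rho w_{\ell,\rho},
\qquad w_{\ell,\rho}:=s_{\rho,1}(A_\ell)^2 .
\end{equation}

\begin{definition}
The energy vector $a(X)$ of a tuple of signals has entries $a_\rho(X)=\sum_i\|\Pi_\rho x_i\|^2$. For a normal subgroup $N$ and $a\in\R_{\ge0}^{\Irr}$, let
\[
u_N(a)=\sum_{\rho:\ N\not\subseteq\ker\rho}a_\rho,\qquad u_N(X)=u_N(a(X)).
\]
\end{definition}

Let $\Pi_N=|N|^{-1}\sum_{g\in N}\tau_g$. Since $N$ is normal, the $N$-fixed vectors of an irreducible representation form a subrepresentation. So $\Pi_N$ is the identity on type $\rho$ if $N\subseteq\ker\rho$, and is zero there otherwise. Consequently,
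\begin{equation}\label{dirichlet}
u_N(X)=\sum_i\|x_i-\Pi_Nx_i\|^2=\frac1{2|N|}\sum_i\sum_{g\in N}\|x_i-\tau_gx_i\|^2 .
\end{equation}
Let $Z_\ell$ and $H_\ell$ be the tuples of the $z_\ell$ and $\alpha_\ell$ on the inputs $X$, with $Z_0=H_0=X$. Then
\begin{equation}\label{step}
u_N(Z_\ell)\le u_N\big(w_\ell\cdot a(H_{\ell-1})\big),\qquad u_N(H_{\ell-1})\le u_N(Z_{\ell-1}),
\end{equation}
where the dot is the entrywise product. The first inequality holds because the bias changes only the component $\rho_0$, which $u_N$ never counts. The second follows from \eqref{dirichlet}, because $\sigma$ is equivariant and $1$-Lipschitz.

\section{Main Results}\label{sec3}

The answer to \eqref{prob} depends on the labels only through one subgroup.

\begin{definition}
Let $K(Y)$ be the largest normal subgroup of $G$ that fixes every $y_i$. For a normal subgroup $K$, let
\[
\mu(K)=\min\{c(S):\ \emptyset\ne S\subseteq\Irr,\ \ker S\subseteq K\}.
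\]
A set attaining this minimum is called optimal for $K$. The inputs $X$ are asymmetric if $\tau_gx_i=x_j$ implies $g=e$ and $i=j$.
\end{definition}

Independent inputs drawn from a density are asymmetric almost surely. For images, the condition says that no image is exactly periodic or an exact translate of another.

Following \cite{WJ}, let $\CBN(X,Y)$ be the least price of a subrepresentation $V$ of some $\X_k$ for which there are equivariant piecewise linear maps $\varphi,\xi$ with $\varphi(x_i)\in V$ and $\xi(\varphi(x_i))=y_i$ for all $i$.

\begin{theorem}\label{main}
Let $G$ be any finite group and $M$ any pooling operator. Suppose that $X$ is asymmetric and that the labels are not all equal to one constant signal. Then, as $L\to\infty$,
\[
R_L(X,Y)=\mu(K(Y))\,L+O(1),\qquad\text{and}\qquad \CBN(X,Y)=\mu(K(Y)).
\]
The term $O(1)$ depends on $G$, $M$ and the data.
\end{theorem}

To compare with earlier bounds, take $G=\Z_2^d$, $M=I$ and generic labels. The Jacobian bounds of \cite{J1,WJ} and the spectral norm argument of \cite{TVS} give a cost of at least $1$ per layer, while Theorem \ref{main} gives exactly $d$. The lower bound comes from an inequality that holds at every depth and for all inputs.

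\begin{theorem}\label{product}
Let $K\ne G$ be a normal subgroup and let $\omega>0$. Suppose that a network satisfies
\begin{equation}\label{hyp}
u_N(Mf_\theta(X))\ge\omega\,u_N(X)>0\quad\text{for every normal subgroup }N\not\subseteq K.
\end{equation}
Then
\[
\prod_{\ell=1}^L\|W_\ell\|_F^2\ \ge\ \omega\,\mu(K)^L,\qquad\text{and hence}\qquad
\|\theta\|^2\ge\mu(K)(L+\log\omega).
\]
\end{theorem}

The next theorem describes the networks that nearly attain this bound.

\begin{theorem}\label{structure}
There is a constant $C$, depending only on $G$ and $M$, with the following property. Under the hypotheses of Theorem \ref{product}, suppose that $\|\theta\|^2\le\mu(K)L+B$, where $B\ge1+|\log\omega|$. Then there are sets $S_\ell$ of price $\mu(K)$ and partial isometries $U_\ell$ of type $S_\ell$ such that $\varepsilon_\ell=\|MW_\ell-U_\ell\|_F$ satisfies
\begin{equation}\label{weights}
\sum_{\ell=1}^L\big(\varepsilon_\ell^2+\|b_\ell\|^2\big)\le CB .
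\end{equation}
Moreover, for all but at most $C\sqrt{BL}$ layers, $S_\ell$ is optimal for $K$ and
\begin{equation}\label{activations}
\sum_{\rho\notin S_\ell,\ \rho\ne\rho_0}a_\rho(Z_\ell)\ \le\ 2\varepsilon_\ell^2\sum_{\rho\ne\rho_0}a_\rho(Z_\ell).
\end{equation}
\end{theorem}

If $X$ is asymmetric and $K(Y)\ne G$, then Theorem \ref{structure} applies, with $B$ independent of $L$, to all interpolants within a fixed constant of the infimum \eqref{prob}. Almost every layer then carries one copy of each representation in an optimal set, and almost nothing else. The same holds for the nonconstant part of the pre-activations. This is the conclusion sought in \cite[Section 4]{WJ}, without assumptions on the Jacobian, the tangent kernel or balancedness.

We now construct the potential used in the proofs. Fix a normal subgroup $K\ne G$, write $\mu=\mu(K)$, and let $\N$ be the set of normal subgroups not contained in $K$. Call $a\in\R_{\ge0}^{\Irr}$ \emph{separating} if $u_N(a)>0$ for all $N\in\N$. For a normal subgroup $N$, let
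\[
\kappa(N)=\min\{c(S):\ S\subseteq\Irr,\ N\cap\ker S\subseteq K\}.
\]
This is the price that remains to be paid once the unresolved symmetries have been reduced to $N$. Directly from the definition,
\begin{equation}\label{kappa}
0\le\kappa(N)\le\kappa(G)=\mu,\qquad \kappa(N)=0\ \text{ if }N\subseteq K,\qquad \kappa(N)\le\kappa(N\cap\ker\rho)+c_\rho .
\end{equation}
For separating $a$, define
\begin{equation}\label{potential}
F_a(t)=\max_{N\trianglelefteq G}\big(\kappa(N)-t\,u_N(a)\big),\qquad
\Phi(a)=\int_0^\infty\big(\mu\,1_{\{t<1\}}-F_a(t)\big)\frac{dt}{t}.
\end{equation}
Similar envelopes occur in the theory of polymatroids \cite{F}, but no submodularity is needed here. The function $\Phi$ takes the role that the logarithmic determinant of the Jacobian has in \cite{J2}.

\begin{lemma}\label{lemPhi}
For separating $a$, the integral $\Phi(a)$ is finite and has the following properties.
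\begin{enumerate}
\item[(i)] If $u_N(a)\le u_N(a')$ for all $N\in\N$, then $\Phi(a)\le\Phi(a')$.
\item[(ii)] $\Phi(\lambda a)=\Phi(a)+\mu\log\lambda$ for all $\lambda>0$.
\item[(iii)] Multiplying the single entry $a_\rho$ by $\lambda\ge1$ increases $\Phi$ by at most $c_\rho\log\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemGain}
Let $a,w\in\R_{\ge0}^{\Irr}$ and suppose that $w\cdot a$ is separating. Then there are weights $0\le\pi_\rho\le c_\rho$ with $\sum_\rho\pi_\rho=\mu$, vanishing wherever $w_\rho=0$, such that
\[
\Phi(w\cdot a)\le\Phi(a)+\sum_\rho\pi_\rho\log w_\rho .
\]
Terms with $\pi_\rho=0$ are read as zero.
\end{lemma}

Two further lemmas give the upper bound. A \emph{polyhedron} means a finite union of compact convex polytopes, so finite sets are included.

\begin{lemma}\label{lemNet}
Every continuous, piecewise linear, equivariant map from an invariant polyhedron in $\X_k$ to $\X_{k'}$ is the restriction of a network.
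\end{lemma}

\begin{lemma}\label{lemNeck}
Let $\varphi$ and $\xi$ be networks, and suppose that $\varphi(\Omega)$ is a bounded subset of a subrepresentation $V$. For all large $L$, there is a network of depth $L$ that equals $\xi\circ\varphi$ on $\Omega$ and satisfies $\|\theta\|^2\le c(V)L+O(1)$.
\end{lemma}

Lemma \ref{lemNeck} is the construction of \cite{J1} and \cite[Theorem 3.1]{WJ}, with a rescaling that keeps the total cost of the biases bounded. The four lemmas are proved in the appendices.

\vspace{2mm}\noindent\textbf{Proof of Theorem \ref{product}.}
By \eqref{hyp}, $a(Z_L)$ is separating. Going backwards through \eqref{step}, all the vectors $w_\ell\cdot a(H_{\ell-1})$, $a(H_{\ell-1})$ and $a(Z_{\ell-1})$ are separating. Let $\pi_\ell$ be given by Lemma \ref{lemGain} for $w_\ell$ and $a(H_{\ell-1})$. By \eqref{step} and Lemma \ref{lemPhi}(i),
\[
\Phi(a(Z_\ell))\le\Phi\big(w_\ell\cdot a(H_{\ell-1})\big)\le\Phi(a(Z_{\ell-1}))+\sum_\rho\pi_{\ell,\rho}\log w_{\ell,\rho}.
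\]
On the other hand, \eqref{hyp} and Lemma \ref{lemPhi}(i)--(ii) give $\Phi(a(Z_L))\ge\Phi(a(Z_0))+\mu\log\omega$. Summing over the layers, we obtain
\begin{equation}\label{telescope}
\mu\log\omega\le\sum_{\ell=1}^L\sum_\rho\pi_{\ell,\rho}\log w_{\ell,\rho}.
\end{equation}
Since $\pi_\ell/\mu$ is a probability vector and $\pi_{\ell,\rho}\le c_\rho$, Jensen's inequality and \eqref{frob} show that
\[
\sum_\rho\pi_{\ell,\rho}\log w_{\ell,\rho}\le\mu\log\Big(\frac1\mu\sum_\rho\pi_{\ell,\rho}w_{\ell,\rho}\Big)\le\mu\log\frac{\|W_\ell\|_F^2}{\mu}.
\]
Together with \eqref{telescope}, this proves the product bound. The second bound follows from $\log s\le s-1$. \qed

\begin{remark}
The proof uses only that the hidden spaces are orthogonal representations, the weights are equivariant, the biases are invariant, and the activations are equivariant and $1$-Lipschitz. Theorem \ref{product} therefore also applies to steerable and permutation-equivariant layers with such activations.
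\end{remark}

\noindent\textbf{Proof of Theorem \ref{main}.}
Let $K=K(Y)$. For the upper bound, let $S$ be optimal for $K$. Every irreducible representation occurs in $\X_1$, so there is a subrepresentation $V\subseteq\X_1$ isomorphic to $\bigoplus_{\rho\in S}\rho$. Each $g\notin\ker S$ fixes only a proper subspace of $V$. Hence some nonzero $v\in V$ has stabilizer exactly $\ker S$. Define
\[
\varphi(\tau_gx_i)=i\,\tau_gv,\qquad \xi(i\,\tau_gv)=\tau_gy_i\qquad(g\in G,\ 1\le i\le p).
\]
The map $\varphi$ is well defined because $X$ is asymmetric. The map $\xi$ is well defined because $i\,\tau_gv=j\,\tau_hv$ implies $i=j$ and $h^{-1}g\in\ker S\subseteq K$. Both maps are equivariant. Lemmas \ref{lemNet} and \ref{lemNeck} give $\CBN\le\mu(K)$ and $R_L\le\mu(K)L+O(1)$.

Conversely, suppose that the data factor through $V'$, and let $S'$ be the set of types occurring in $V'$. The normal subgroup $\ker S'$ fixes the encoded inputs, hence the labels, so $\ker S'\subseteq K$. Also $S'\neq\emptyset$, since otherwise all labels would equal one constant signal. Thus $\CBN=\mu(K)$.

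It remains to bound $R_L$ from below. Suppose first that $K\ne G$. Every $N\in\N$ moves some label and some input, so $u_N(MY)>0$ and $u_N(X)>0$. Theorem \ref{product} applies to every interpolant, with $\omega=\min_{N\in\N}u_N(MY)/u_N(X)$.

If $K=G$, then all labels are constant signals, so $y_i\ne y_j$ for some $i,j$. Here $\mu(G)=\min_\rho c_\rho$, and \eqref{frob} gives $\|A_\ell\|_{\rm op}^2\le\|W_\ell\|_F^2/\mu(G)$. Therefore
\begin{equation}\label{lip}
\frac{\|M(f_\theta(x_i)-f_\theta(x_j))\|^2}{\|x_i-x_j\|^2}\le\prod_{\ell=1}^L\frac{\|W_\ell\|_F^2}{\mu(G)}.
\end{equation}
Taking logarithms gives $\|\theta\|^2\ge\mu(G)L-O(1)$. \qed

\vspace{2mm}\noindent\textbf{Proof of Theorem \ref{structure}.}
As in \cite{J2}, the structure is read off from the slack in the lower bound. The constant $C$ may change from line to line. Put
\[
\delta_\ell=\|W_\ell\|_F^2-\mu-\sum_\rho\pi_{\ell,\rho}\log w_{\ell,\rho}.
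\]
By \eqref{telescope},
\begin{equation}\label{slacksum}
\sum_\ell(\delta_\ell+\|b_\ell\|^2)\le B-\mu\log\omega\le CB.
\end{equation}
Fix a layer and omit its index. From \eqref{frob}, $\sum_\rho\pi_\rho=\mu$ and $s^2-1-\log s^2\ge(s-1)^2$, we get
\begin{equation}\label{slack}
\delta\ \ge\ \sum_\rho\Big[(c_\rho-\pi_\rho)s_{\rho,1}^2+\pi_\rho(s_{\rho,1}-1)^2+c_\rho\sum_{j\ge2}s_{\rho,j}^2\Big].
\end{equation}
Let $S=\{\rho:s_{\rho,1}>1/2\}$ and $U=\sum_{\rho\in S}U_{\rho,1}$. The first two terms in the bracket add up to at least $c_\rho\min\{s_{\rho,1},|s_{\rho,1}-1|\}^2$. Hence
\[
\gamma_{\min}\|A-U\|_F^2\le\delta .
\]
The same two terms add up to at least $(c_\rho-\pi_\rho)/4$ for $\rho\in S$, and to at least $\pi_\rho/4$ for $\rho\notin S$. Hence
\[
|c(S)-\mu|=\Big|\sum_{\rho\in S}(c_\rho-\pi_\rho)-\sum_{\rho\notin S}\pi_\rho\Big|\le4\delta .
\]
There are finitely many subsets of $\Irr$. So there is $\delta_*>0$, depending only on $G$ and $M$, such that $\delta<\delta_*$ forces $c(S)=\mu$. If $\delta\ge\delta_*$, we replace $S$ by any optimal set and $U$ by any partial isometry of that type. The old and the new $U$ have Frobenius norm at most $\sqrt{|G|}$, so $\|A-U\|_F^2\le C\delta$ still holds. Now \eqref{slacksum} gives \eqref{weights}.

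For the second assertion we may assume $B\le L$, since it is otherwise vacuous. For $N\in\N$, let $q_{\ell,N}=u_N(Z_\ell)/u_N(Z_{\ell-1})$. By \eqref{step},
\begin{equation}\label{q}
q_{\ell,N}\le\max_{\rho:\ N\not\subseteq\ker\rho}w_{\ell,\rho}\le(1+\varepsilon_\ell)^2 .
\end{equation}
We have $\prod_\ell q_{\ell,N}\ge\omega$ by \eqref{hyp}, and $\sum_\ell\varepsilon_\ell\le C\sqrt{BL}$ by \eqref{weights}. The number of layers with $q_{\ell,N}\le1/2$ is therefore at most
\[
\frac{1}{\log2}\Big(2\sum_\ell\varepsilon_\ell-\log\omega\Big)\le C\sqrt{BL}.
\]
Discard these layers for every $N\in\N$, together with the at most $CB$ layers that have $\varepsilon_\ell^2>1/2$.

Let $\ell$ be a remaining layer. For $\rho\notin S_\ell$, the map $U_\ell$ vanishes on type $\rho$, so $w_{\ell,\rho}\le\varepsilon_\ell^2\le1/2$. If $N=\ker S_\ell$ belonged to $\N$, then \eqref{q} would give $q_{\ell,N}\le1/2$, a contradiction. Hence $\ker S_\ell\subseteq K$, and $S_\ell$ is optimal. Finally, since $G\in\N$,
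\[
\sum_{\rho\notin S_\ell,\ \rho\ne\rho_0}a_\rho(Z_\ell)\le\varepsilon_\ell^2\,u_G(H_{\ell-1})\le\varepsilon_\ell^2\,u_G(Z_{\ell-1})\le2\varepsilon_\ell^2\,u_G(Z_\ell).
\]
This is \eqref{activations}. \qed

\section{Consequences and Examples}\label{sec4}

\subsection{Values of the cost}\label{values}

Suppose that $K=\{e\}$, as happens for generic labels and for autoencoding asymmetric inputs. For $G=\Z_n$, a set of frequencies has trivial kernel exactly when each prime divisor of $n$ fails to divide one of them. So $\mu$ is the optimum of a weighted set cover problem. Theorem \ref{main} says that a deep network pays this integer optimum, and cannot approach the fractional one by alternating between frequencies.

Let $G=\Z_n^d$ with $n\ge3$. A set of frequencies has trivial kernel exactly when it generates $\Z_n^d$. The quotient of $\Z_n^d$ by its elements of order at most two still needs $d$ generators. Such a set therefore contains at least $d$ two-dimensional representations. Call $M$ \emph{low-pass} if the $d$ unit frequencies share a value $\gamma_*$, and $\gamma_0\le\gamma_*\le\gamma_t$ for all frequencies $t\ne0$. Then
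\[
\mu=2d\gamma_* .
\]
If $\gamma_t>\gamma_*$ for all other nonzero pairs of frequencies, the unit frequencies form the only optimal set. For images, almost every layer then keeps one channel of the lowest horizontal frequency and one of the lowest vertical frequency. This is consistent with the autoencoder experiment in \cite{WJ}, where the phases of the nonconstant frequencies encode the position of a digit.

Without pooling, $\mu=2$ for signals and $\mu=4$ for images. Adding the rotations and reflections of the square leaves $\mu=4$, because they preserve the span of the unit frequencies and the enlarged group acts faithfully on it. For the symmetric group $S_n$, $\mu$ is the classical minimal faithful degree $n-1$.

\subsection{Training with weight decay}

With a penalty in place of the constraint, the network may give up part of the labels to save norm. For $\lambda>0$, consider the scaling used in \cite{J1},
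\[
J_L(\theta)=\sum_i\|f_\theta(x_i)-y_i\|^2+\frac\lambda L\|\theta\|^2 .
\]
For each normal subgroup $N$, we call the averaged labels $\Pi_NY$ a \emph{candidate} of value $u_N(Y)+\lambda\mu(N)$. One more candidate is $(\bar y,\ldots,\bar y)$, where $\bar y=p^{-1}\sum_i\Pi_Gy_i$, with value $\sum_i\|y_i-\bar y\|^2$. Let $J_*$ be the least of these values.

\begin{corollary}
If $X$ is asymmetric, then $\inf J_L\to J_*$. Whenever $J_L(\theta_L)\to J_*$, every limit point of $f_{\theta_L}(X)$ is a candidate of value $J_*$.
\end{corollary}

\begin{proof}
The upper bound in the proof of Theorem \ref{main} works for any normal subgroup that fixes the labels. So $\Pi_NY$ can be fitted with squared norm at most $\mu(N)L+O(1)$. The last candidate needs only a bias. Hence $\limsup_L\inf J_L\le J_*$.

Suppose that $\limsup J_L(\theta_L)\le J_*$. The outputs are bounded. Pass to any subsequence on which they converge, say to $Y'$, and let $K'=K(Y')$. Assume first that $Y'$ is not one repeated constant signal. If $K'\ne G$, then \eqref{hyp} holds for $K'$, a fixed $\omega>0$ and all large $L$. If $K'=G$, the left side of \eqref{lip} stays away from zero for some $i,j$. In both cases $\liminf\|\theta_L\|^2/L\ge\mu(K')$. Since $K'$ fixes $Y'$,
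\[
\liminf J_L(\theta_L)\ge\sum_i\|y_i'-\Pi_{K'}y_i\|^2+u_{K'}(Y)+\lambda\mu(K').
\]
If instead $Y'=(y',\ldots,y')$ with $y'$ constant, then
\[
\liminf J_L(\theta_L)\ge p\|y'-\bar y\|^2+\sum_i\|y_i-\bar y\|^2.
\]
Each right side is at least $J_*$, with equality only if $Y'$ is a candidate of value $J_*$. Both claims follow.
\end{proof}

\subsection{Domains of positive dimension}

The new bound can be added to the Jacobian bound. For $0\le\beta\le\gamma_{\min}$, let $\mu_\beta(K)$ denote $\mu(K)$ computed with the reduced prices $c_\rho-\beta d_\rho$.

\begin{theorem}\label{domain}
Let $f$ be a map on a set $\Omega\subseteq\X_k$, and suppose that the largest normal subgroup $K$ fixing all values of $f$ is not $G$. If $f$ is affine and injective on an $r$-dimensional simplex in $\Omega$, then every network that equals $f$ on $\Omega$ satisfies
\[
\|\theta\|^2\ge\big(\beta r+\mu_\beta(K)\big)L-O(1)\qquad(0\le\beta\le\gamma_{\min}).
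\]
\end{theorem}

For $\beta=\gamma_{\min}$, this adds the term $\mu_\beta(K)$ to the first bound of \cite[Theorem 3.2]{WJ}.

\begin{proof}
Choose a finite tuple $X$ in $\Omega$ with $K(f(X))=K$. Then \eqref{hyp} holds with some $\omega$ that does not depend on the network. Lemmas \ref{lemPhi} and \ref{lemGain} use only that the prices are nonnegative and that $\mu>0$. So \eqref{telescope} also holds for the reduced prices, and $w\ge1+\log w$ gives
\[
\sum_\ell\sum_\rho(c_\rho-\beta d_\rho)w_{\ell,\rho}\ge\mu_\beta(K)(L+\log\omega).
\]
This inequality is trivial if $\mu_\beta(K)=0$.

Next we use the volume argument of \cite{J1,J2}. Some activation pattern is constant on a subset of the simplex of positive $r$-dimensional measure. On the directions of the simplex, the linear part of $Mf$ therefore equals $A_LD_{L-1}A_{L-1}\cdots D_1A_1$ for diagonal $0$--$1$ matrices $D_\ell$. Taking $r$-th exterior powers, the product over all layers of the $r$ largest singular values of $A_\ell$ is bounded below by a positive constant. Hence $\sum_\ell\|A_\ell\|_F^2\ge rL-O(1)$. By \eqref{frob},
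\[
\|W_\ell\|_F^2\ge\beta\|A_\ell\|_F^2+\sum_\rho(c_\rho-\beta d_\rho)w_{\ell,\rho},
\]
and summing over $\ell$ finishes the proof.
\end{proof}

This gives the exact cost for data consisting of an $r$-parameter shape at an arbitrary position.

\begin{corollary}
Let $G=\Z_n^d$ with $n\ge3$, and let $M$ be low-pass. Let $\Omega_0$ be a polyhedron that is piecewise linearly homeomorphic to $[0,1]^r$ and whose $|G|$ translates are pairwise disjoint. The least squared norm needed to compute the identity on the union of these translates is
\[
\big(2d\gamma_*+\gamma_0\max\{r-2d,0\}\big)L+O(1).
\]
\end{corollary}

\begin{proof}
As in Section \ref{values}, $\mu_\beta(\{e\})=2d(\gamma_*-\beta)$. The lower bound is Theorem \ref{domain} with $\beta=0$ or $\beta=\gamma_0$. For the upper bound, let $V$ be the sum of the unit frequencies and $\max\{r-2d,0\}$ trivial representations. Since $\dim V\ge r$, we can embed $\Omega_0$ piecewise linearly in a small ball around a point of $V$ with trivial stabilizer. Extend this embedding equivariantly, and apply Lemmas \ref{lemNet} and \ref{lemNeck} to it and its inverse.
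\end{proof}

\subsection{Inputs with symmetries}

The asymmetry hypothesis in Theorem \ref{main} cannot be dropped, even if $\mu$ is replaced by $\CBN$. Let $G=\Z_2^3$ and $M=I$. Regard the coordinate characters $\chi_1,\chi_2,\chi_3$ as signals, with indices modulo $3$, and put $\psi_i=\chi_{i+1}\chi_{i+2}$.

\begin{proposition}\label{symm}
Let $X$ consist of the six signals $x_i=\psi_i$ and $x_i'=2\psi_i+\chi_{i+1}$, and let $Y=X$. Then $\mu(K(Y))=3$ and $\CBN(X,Y)\ge5$, whereas
\[
\lim_{L\to\infty}R_L(X,Y)/L=3+3\cdot4^{-1/3}\approx4.89 .
\]
\end{proposition}

\begin{proof}
Here $K(Y)$ is trivial, so $\mu=3$. Equivariant maps can only enlarge stabilizers. Hence an equivariant image of $x_i$ contains only the characters $1,\psi_i$, and an image of $x_i'$ contains only $1,\psi_i,\chi_{i+1},\chi_{i+2}$. To recover the inputs, a bottleneck must contain $\psi_i$ and one of $\chi_{i+1},\chi_{i+2}$, for every $i$. So $\CBN\ge5$.

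Apply \eqref{step} to the single input $x_i$ with $N=G$, and to $x_i'$ with $N=\ker\psi_i$. This gives
\[
\prod_\ell w_{\ell,\psi_i}\ge1,\qquad \prod_\ell\max\{w_{\ell,\chi_{i+1}},w_{\ell,\chi_{i+2}}\}\ge1 .
\]
Let $w_\ell'\ge w_\ell''$ be the two largest of the $w_{\ell,\chi_j}$. Multiplying the second inequality over $i$ gives $\prod_\ell(w'_\ell)^2w''_\ell\ge1$. Since $w'+w''\ge3\big((w')^2w''/4\big)^{1/3}$, the inequality of means yields $\|\theta\|^2\ge(3+3\cdot4^{-1/3})L$.

For the upper bound, fix $\eta>0$ and an integer $T$. We use three phases $j=1,2,3$ of $T$ layers each. In phase $j$, the activations on $x_i$ and $x_i'$ are
\[
\eta(3+\psi_i)\quad\text{and}\quad\eta(3+2\psi_i+s_i\chi),\qquad 0\le s_i\le1,
\]
where $\chi=\chi_j$ if $i\ne j$ and $\chi=\chi_{j+1}$ if $i=j$. These signals are nonnegative. Each layer of the phase multiplies the $\psi_i$ by $1$, $\chi_j$ by $2^{1/6}$, $\chi_{j+1}$ by $2^{-1/3}$ and all other characters by $0$, and adds the bias $3\eta$. It costs $3+3\cdot4^{-1/3}+9\eta^2$. Over the three phases each $s_i$ returns to its initial value, and the initial value $2^{-T/3}$ keeps $s_i\le1$ throughout.

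Between phases we replace $\chi$ by the character used in the next phase, keeping $s_i\in[0,1]$ fixed. This replacement preserves stabilizers. It therefore defines a continuous equivariant piecewise linear map on the translates of three points and three segments. By Lemma \ref{lemNet}, it is computed by a network that does not depend on $T$. Its outputs are nonnegative, so it can be inserted as a block of hidden layers.

Now repeat the cycle, add an encoder and a decoder from Lemma \ref{lemNet}, and fill the boundedly many remaining layers with the identity. Letting first $L\to\infty$, then $T\to\infty$ and then $\eta\to0$ proves the claim.
\end{proof}

\section{Concluding Remarks}\label{sec5}

For every finite group, every pooling operator and every training set with asymmetric inputs, we have determined the least squared norm of a deep equivariant ReLU interpolant up to an additive constant. The rank-one collapse of fully connected networks is replaced by a collapse onto a cheapest representation whose kernel fixes the labels.

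The results concern global minimizers with full-size filters, and they do not show that gradient descent finds them. The additive constant in the upper bound depends on the data, so the depth at which the collapse appears may be large. We have no general formula for inputs with symmetries, and we do not claim the equality conjectured in \cite{WJ} on arbitrary domains. It would also be useful to determine the cost for filters of bounded support.

\section*{Appendix A. Proof of Lemma \ref{lemPhi}}

By \eqref{kappa}, subgroups $N\subseteq K$ contribute at most $0$ to the maximum in \eqref{potential}, and $N=\{e\}$ contributes $0$. So
\[
F_a(t)=\max\Big\{0,\ \max_{N\in\N}\big(\kappa(N)-t\,u_N(a)\big)\Big\}.
\]
Since $a$ is separating, $F_a(t)=0$ for large $t$. Also $\mu-t\,u_G(a)\le F_a(t)\le\mu$. Hence the integral converges. Part (i) is immediate from the displayed formula. For (ii), note that $F_{\lambda a}(t)=F_a(\lambda t)$, so
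\[
\Phi(\lambda a)=\int_0^\infty\big(\mu\,1_{\{t<\lambda\}}-F_a(t)\big)\frac{dt}t=\Phi(a)+\mu\log\lambda .
\]

For (iii), let $a'$ be obtained from $a$ by multiplying $a_\rho$ by $\lambda\ge1$. We claim that
\begin{equation}\label{pointwise}
F_a(t)-F_{a'}(t)\le\min\{\lambda ta_\rho,c_\rho\}-\min\{ta_\rho,c_\rho\}\qquad(t>0).
\end{equation}
Let $N$ attain the maximum that defines $F_a(t)$. If $N\subseteq\ker\rho$, then $u_N(a')=u_N(a)$. The left side of \eqref{pointwise} is then at most zero, and the claim holds.

Suppose that $N\not\subseteq\ker\rho$. Using $N$ in the maximum for $a'$ gives
\[
F_a(t)-F_{a'}(t)\le\lambda ta_\rho-ta_\rho .
\]
Now let $N'=N\cap\ker\rho$. Every representation counted by $u_{N'}$ is counted by $u_N$, and $\rho$ is counted only by $u_N$. Hence $u_{N'}(a')\le u_N(a)-a_\rho$. By \eqref{kappa}, $\kappa(N')\ge\kappa(N)-c_\rho$. Using $N'$ in the maximum for $a'$ therefore gives
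\[
F_a(t)-F_{a'}(t)\le c_\rho-ta_\rho .
\]
Since $F_{a'}\le F_a$, the last inequality also shows that $ta_\rho\le c_\rho$. The two bounds together are then exactly \eqref{pointwise}.

If $a_\rho c_\rho=0$, the right side of \eqref{pointwise} vanishes. Otherwise, the substitution $s=ta_\rho/c_\rho$ gives
\[
\Phi(a')-\Phi(a)\le c_\rho\left(\int_0^{1/\lambda}(\lambda-1)\,ds+\int_{1/\lambda}^1\frac{1-s}{s}\,ds\right)=c_\rho\log\lambda .
\]
This proves (iii). \qed

\section*{Appendix B. Proof of Lemma \ref{lemGain}}

Since $w\cdot a$ is separating, so is $a$. Let $S$ be the support of $w$. Then $u_{\ker S}(w\cdot a)=0$, so $\ker S\subseteq K$ and $c(S)\ge\mu$.

List $\Irr$ in order of decreasing $w_\rho$. Distribute the total mass $\mu$ along the list, filling each $\pi_\rho$ up to $c_\rho$ before moving on. Let $\vartheta$ be the value of $w_\rho$ at the last index that receives mass. Then $\vartheta>0$, because $c(S)\ge\mu$. Moreover, $\pi_\rho=c_\rho$ if $w_\rho>\vartheta$, and $\pi_\rho=0$ if $w_\rho<\vartheta$.

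For every $\rho$ we have $w_\rho a_\rho\le\vartheta\max\{w_\rho/\vartheta,1\}\,a_\rho$. Apply parts (i) and (ii) of Lemma \ref{lemPhi}, and then part (iii) once for each $\rho$ with $w_\rho>\vartheta$. We obtain
\[
\Phi(w\cdot a)-\Phi(a)\le\mu\log\vartheta+\sum_{\rho:\ w_\rho>\vartheta}c_\rho\log\frac{w_\rho}{\vartheta}=\sum_\rho\pi_\rho\log w_\rho ,
\]
as required. \qed

\section*{Appendix C. Proofs of Lemmas \ref{lemNet} and \ref{lemNeck}}

\noindent\textbf{Proof of Lemma \ref{lemNet}.}
Let $f$ be the map and $\Omega$ its domain. Triangulate a cube containing $\Omega$ in its interior so that $\Omega$ is a subcomplex on whose simplices $f$ is affine. Extend $x\mapsto f(x)(e)\in\R^{k'}$ by assigning $0$ to the other vertices, interpolating linearly, and taking $0$ outside the cube. The extension $P$ is continuous and piecewise linear with finitely many pieces. By \cite[Theorem 2.1]{ABMM}, every such function is computed by a fully connected ReLU network.

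By equivariance, $f(x)(h)=P(\tau_h^{-1}x)$ for $x\in\Omega$ and $h\in G$. Run the network for $P$ at all positions $h$ in parallel. Its first layer becomes an equivariant linear map of $x$ plus a constant signal. The later layers mix channels at each position, so they are equivariant too. Multiplying the weights and biases of each hidden layer by $M^{-1}$ cancels the pooling. \qed

\vspace{2mm}\noindent\textbf{Proof of Lemma \ref{lemNeck}.}
Let $T=\sup_{x\in\Omega}\|\varphi(x)\|_\infty$, let $\one$ be the all-ones signal, and let $\Pi_V$ be the orthogonal projection onto $V$. Add $T\one$ to the output of $\varphi$ and multiply its last layer by $M^{-1}$. That layer then becomes a hidden layer with activation $\varphi(x)+T\one\ge0$.

For an integer $J\geq0$, put $t_j=1/(1+\min\{j,J-j\})$, so that $t_0=t_J=1$. Append $J$ layers with weights and biases
\[
\frac{t_j}{t_{j-1}}M^{-1}\Pi_V\qquad\text{and}\qquad t_jT\,M^{-1}(\one-\Pi_V\one),\qquad j=1,\ldots,J.
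\]
These biases are constant signals. By induction, the $j$-th new activation is $t_j(\varphi(x)+T\one)$. Finally append $\xi$, changing its first bias to remove the offset $T\one$. The resulting network equals $\xi\circ\varphi$ on $\Omega$, and we choose $J$ so that its depth is $L$.

The layers coming from $\varphi$ and $\xi$ cost $O(1)$. The new biases cost $O(\sum_jt_j^2)=O(1)$. The new weights cost $c(V)\sum_j(t_j/t_{j-1})^2$. Apart from at most one ratio equal to $1$, the ratios $t_j/t_{j-1}$ come in pairs $i/(i+1)$ and $(i+1)/i$ with distinct $i\ge1$, and
\[
\Big(\frac i{i+1}\Big)^2+\Big(\frac{i+1}i\Big)^2=2+\Big(\frac1i+\frac1{i+1}\Big)^2\le2+\frac4{i^2}.
\]
So the new weights cost at most $c(V)J+O(1)$. \qed

\end{document}
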